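\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,booktabs,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Query}{\textnormal{\textsc{Query}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Learning Deep Neural Networks under Corrupted Supervision with Dimension-Free Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an adversary rewrites an $\epsilon$ fraction of the training targets, the method of \citet{liu2021} estimates the clean gradient of a neural network with error $\cO(\epsilon\sqrt q)$, where $q$ is the output dimension. We remove the factor $\sqrt q$ for regression with Gaussian label noise. If the noise has scale $\sigma$ and the network is within distance $b$ of the regression function, our error is $\cO(\epsilon(b+\sigma\sqrt{\log(1/\epsilon)}))$. The misfit is otherwise arbitrary, and $b$ is not known. The batch size is polynomial in $q/\epsilon$ and independent of the number of parameters, and the running time is polynomial. To our knowledge, this accuracy previously required quasi-polynomial time. The main ingredient is a robust mean estimator for Gaussian location mixtures with any number of components. We also determine the exact minimax error under the original hypotheses, which shows that the linear dependence on $\epsilon$ is tight.
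\end{abstract}

\section{Introduction}
The targets in a training set are often less reliable than its inputs. One defense that needs no model of the errors is to estimate the clean gradient robustly at each step of training. The accuracy of this estimate then determines how close the network gets to a stationary point of the clean loss \citep{prasad2020,sever}.

\citet{liu2021} observed that a corrupted target changes the gradient at the loss layer but leaves the Jacobian of the network intact. They discard the examples whose loss-layer gradients are largest. Their main theorem (Theorem 2 there) bounds the resulting error by $4\epsilon Ck$, where $C$ bounds the Jacobians and $k$ bounds the clean loss-layer gradients. With $q$ outputs they take $k$ to be of order $\sqrt q$, which gives $\cO(\epsilon\sqrt q)$. They ask whether their bound can be improved or is tight, and whether low-rank structure in the gradients can help.

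In regression, $k$ is the size of a residual, and a residual has two parts. One is the misfit between the network and the regression function, of size at most $b$. The other is the noise in the clean targets, of size about $\sigma\sqrt q$. Learning the regression function reduces only the first part. Robust estimators for Gaussian data can handle the second, but they need an accurate covariance matrix, and the unknown misfit denies them one. Spectral methods therefore have an error term $b\sqrt\epsilon$. Methods based on higher moments approach the rate $\epsilon$ only in quasi-polynomial time.

This paper gives a polynomial-time estimator with error
\[
\cO\Big(\epsilon C\big(b+\sigma\sqrt{\log(1/\epsilon)}\big)\Big)
\qquad\text{in place of}\qquad
\cO\Big(\epsilon C\big(b+\sigma\sqrt q\big)\Big).
\]
The noise is Gaussian, and either its covariance is known or it is isotropic with an unknown, bounded variance. The corruption is arbitrary. The case $\sigma=0$ is exactly the setting of \citet{liu2021}. There our error is $2\epsilon Ck$, and the constant $2$ is optimal. For $\sigma>0$ we use the clean Jacobians to turn the gradients into a Gaussian location mixture. We then learn about $\log(1/\epsilon)$ moment tensors of that mixture in compressed form, and use each set of estimates to filter the data for the next. The same bound holds for the gradient norm reached by descent on a fixed corrupted dataset. The contribution is theoretical: the polynomials are large, and we report no experiments.

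\section{Background}
\citet{dkklms} and \citet{lrv} gave the first efficient robust mean estimators in high dimension. For a Gaussian with known covariance, spectral filtering has error $\cO(\epsilon\sqrt{\log(1/\epsilon)})$, and a statistical query lower bound indicates that this cannot be improved efficiently \citep{dks}. If the covariance is known only up to spectral error $\tau$, the guarantee acquires a term $\sqrt{\epsilon\tau}$; see \citet{ort} for a recent analysis. \citet{prasad2020} and \citet{sever} apply robust estimators to gradients.

Higher moments can replace knowledge of the covariance. Sum-of-squares methods have error $\cO(\sqrt t\,\epsilon^{1-1/t})$ from $d^{\cO(t)}$ samples in dimension $d$ when the $t$-th moments are certifiably sub-Gaussian \citep{hl,kss}. Every sub-Gaussian distribution has this property \citep{dhpt}. Under a bound on the $t$-th moments alone, \citet{ht} obtain $\cO_t(d^{1/4-1/(2t)}\epsilon^{1-1/t})$. \citet{pp} allow outliers together with small perturbations of all points. They estimate the unperturbed mean, so the size of the perturbations enters their error without a factor $\epsilon$.

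For corrupted responses, sharp results are known for generalized linear models \citep{adks} and for linear regression \citep{dgkpx}. They concern parameter recovery with a scalar response, and do not cover the gradient of a general network with many outputs.

A separate line of work computes with high-order moment tensors without writing them down. \citet{liuli} introduced this approach for clustering mixtures, and \citet{dk} extended it to other latent variable models. Both work with uncorrupted samples. Section~\ref{sec:implicit} explains what we take from them.

\section{Methodology}
Consider a network $f(x,\theta)\in\R^q$ with parameters $\theta\in\R^d$, and a batch of $m$ examples. Let $W_i\in\R^{q\times d}$ be the Jacobian on example $i$, and let $\alpha_i\in\R^q$ be the clean gradient at the loss layer. The clean mean gradient is $\mu=\frac1m\sum_iW_i^\top\alpha_i$. An adversary changes at most $\epsilon m$ targets, where $0<\epsilon<1/2$ and $\epsilon m$ is an integer. It sees all the clean data and knows the algorithm, but not the algorithm's random coins.

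\begin{problem}[Gradient Estimation under Corrupted Supervision]\label{prob:grad}
Given $W_1,\dots,W_m$ and vectors $\delta_1,\dots,\delta_m$ such that $\delta_i\ne\alpha_i$ for at most $\epsilon m$ indices, estimate $\mu$ in Euclidean norm.
\end{problem}

\begin{assumption}[Misfit and noise]\label{asm}
The matrices $W_i$ are fixed and $\norm{W_i}_{op}\le C$. Moreover $\alpha_i=r_i+\xi_i$, where the $r_i$ are fixed with $\norm{r_i}\le b$, and the $\xi_i\sim\cN(0,\Sigma_i)$ are independent with $\Sigma_i\preceq\sigma^2I$. The learner knows $\epsilon$, $C$, $\sigma$ and the $\Sigma_i$. It knows neither $b$ nor the $r_i$.
\end{assumption}

For the square loss with targets $y_i=f^*(x_i)-\xi_i$, the misfit is $r_i=f(x_i,\theta)-f^*(x_i)$. Nothing is assumed about the inputs or the form of $f^*$. When $\sigma=0$, the assumption is that of \citet{liu2021}, with $b=k$.

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The orthogonal projection onto $U$ is $\Pi_U$. The letter $c$ denotes a sufficiently large absolute constant, $\beta\in(0,1)$ is a failure probability, and
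\[
J=\lceil\log(1/\epsilon)\rceil .
\]
Running times are in the real-arithmetic model, with exact eigendecompositions and Gaussian sampling. All proofs are in the Appendix.

\subsection{Robust Gradient Estimation for Bounded Residuals}
We first settle what a norm bound alone can give. The estimator is classical Winsorization, applied at the loss layer. Let $\tau$ be the $(\epsilon m+1)$-th largest of the norms $\norm{\delta_i}$, and let $\hat\alpha_i$ be the projection of $\delta_i$ onto the ball of radius $\tau$ about the origin. Put $\hat\mu_0=\frac1m\sum_iW_i^\top\hat\alpha_i$.

\begin{lemma}[Error of Loss-Layer Clipping]\label{lem:clip}
If $\norm{W_i}_{op}\le C$ and $\norm{\alpha_i}\le k$ for all $i$, then $\norm{\hat\mu_0-\mu}\le2\epsilon Ck$.
\end{lemma}

\begin{lemma}[Lower Bound]\label{lem:lower}
Let $m$ be even. For all $C,b,\sigma$ and every estimator $\hat\mu$, some instance satisfying Assumption~\ref{asm} has $\norm{\hat\mu-\mu}\ge2\epsilon Cb$ with probability at least $1/2$.
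\end{lemma}

The minimax error in the original setting is thus exactly $2\epsilon Ck$. The lower bound involves only the misfit, so the term $\epsilon C\sigma\sqrt q$ may still be avoidable. Removing large residuals will not avoid it. Clean isotropic noise has norm about $\sigma\sqrt q$, and the adversary can point all its residuals in one direction while keeping them shorter than that.

\subsection{Robust Mean Estimation for Gaussian Location Mixtures}\label{sec:core}
The difficulty is already present when every Jacobian is the identity. We solve that case first.

\begin{problem}[Mean of a Corrupted Location Mixture]\label{prob:mix}
Let $a_1,\dots,a_m\in\R^D$ be fixed and unknown, with $\norm{a_i}\le\sqrt J$. Let $z_i\sim\cN(a_i,I)$ be independent. Given $\tilde z_1,\dots,\tilde z_m$ such that $\tilde z_i\neq z_i$ for at most $\epsilon m$ indices, estimate $\frac1m\sum_ia_i$.
\end{problem}

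Write $M_j=\frac1m\sum_ia_i^{\otimes j}$, so that the target is $M_1$. A spectral filter estimates $M_1$ well if it is given $M_2$. More generally, it estimates $M_j$ well if it is given the moments up to order $2j$. Beyond order $J$, the estimate zero turns out to be accurate enough. This suggests improving estimates of $M_1,\dots,M_J$ together. These tensors have up to $D^J$ entries, so we store them in the tensor-train format \citep{oseledets}. Put
\[
R=\lceil\epsilon^{-2}\rceil,\qquad N=2J(RD)^2,\qquad \omega_j=(100J)^{j/2}e^{-j^2/(50J)} .
\]

\begin{definition}[Trains and explicit subspaces]
A tensor $A\in(\R^D)^{\otimes j}$ is a \emph{train} if it is given by linear maps $T_1,\dots,T_j:\R^D\to\R^{R\times R}$ through
\[
\ip{A}{u_1\otimes\dots\otimes u_j}=e_1^\top T_j(u_j)\cdots T_1(u_1)e_1 .
\]
A subspace of $(\R^D)^{\otimes j}$ is \emph{explicit of order $j$} if it is given by an orthonormal basis of at most $N$ trains.
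\end{definition}

\begin{definition}[Accurate list]
A list $\hat M_1,\dots,\hat M_J$ is \emph{$\rho$-accurate} if each $\hat M_j$ is a sum of at most $N$ trains, $\norm{\hat M_j}\le J^{j/2}$, and $\norm{\hat M_j-M_j}\le\rho\,j\,\omega_j$.
\end{definition}

The next lemma says that such a list lets us measure any one explicit projection of a moment, with $\sqrt{\epsilon\rho}$ in place of $\rho$.

\begin{lemma}[Robust Estimation of a Projected Moment]\label{lem:query}
Suppose $m\ge(D/\epsilon)^c\log(e/\beta)$ in Problem~\ref{prob:mix}, and draw independent $\zeta_1,\dots,\zeta_m\sim\cN(0,I_D)$. There are a procedure \Query{} and an event of probability at least $1-\beta/2$, determined by the $z_i$ and $\zeta_i$, on which the following holds. For every corruption, every explicit $U$ of order $1\le j\le2J$, and every $\rho$-accurate list with $\rho\ge\epsilon$, the procedure returns a tensor in $U$ with
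\[
\norm{\Query(U)-\Pi_UM_j}\le20\sqrt{j\epsilon\rho}\;\omega_j ,
\]
except with probability $\beta/(4J^2)$ over its own coins. It runs in time $\mathrm{poly}(m)$.
\end{lemma}

It remains to find an explicit subspace that nearly contains $M_j$. Algorithm~\ref{alg:mix} grows subspaces $V_l\subseteq V_{l-1}\otimes\R^D$ one tensor factor at a time, keeping $R$ directions at each level. The projection onto $V_j$ alone is not accurate enough for our analysis. We therefore also keep each discarded space $V_l^\perp$, and restart the same chain on the remaining factors.

\begin{algorithm}[ht]
\small
\textbf{input:} corrupted points $\tilde z_1,\dots,\tilde z_m\in\R^D$, corruption rate $\epsilon$, failure probability $\beta$\;
Draw $\zeta_1,\dots,\zeta_m\sim\cN(0,I_D)$. Set $\hat M_1,\dots,\hat M_J$ to zero and $V_0=\R$\;
\For{round $=1$ to $\lceil\log_2J\rceil$}{
 \For{$l=1$ to $J$}{
  Set $E_l=V_{l-1}\otimes\R^D$\;
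  Let $\hat G_l$ be the symmetric part of $\Query(E_l\otimes E_l)$, viewed as a matrix on $E_l$\;
  Let $V_l$ be spanned by the $\min(R,\dim E_l)$ eigenvectors of $\hat G_l$ whose eigenvalues are largest in absolute value, and let $V_l^\perp$ be its orthogonal complement in $E_l$\;
 }
 \For{$j=1$ to $J$}{
  Set $U_j=V_j\oplus\bigoplus_{l=1}^j\big(V_l^\perp\otimes V_{j-l}\big)$\;
  Let $\hat M_j'$ be $\Query(U_j)$, projected onto the ball of radius $J^{j/2}$\;
 }
 Replace the list $(\hat M_j)$ used by \Query{} with $(\hat M'_j)$\;
}
\Return{$\hat M_1$}
\caption{Robust Mean of a Gaussian Location Mixture}
\label{alg:mix}
\end{algorithm}

\begin{lemma}[Recovery of Moments from Projections]\label{lem:recover}
Every subspace queried by Algorithm~\ref{alg:mix} is explicit. Let $\gamma\ge\epsilon$. If in some round every query of order $j$ has error at most $\gamma\sqrt j\,\omega_j$, for all $j$, then the list produced by that round is $4\gamma$-accurate.
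\end{lemma}

By the two lemmas, one round turns accuracy $\rho$ into accuracy $80\sqrt{\epsilon\rho}$. The fixed point of this map is $\cO(\epsilon)$.

\begin{theorem}[Robust Mean Estimation for Location Mixtures]\label{thm:mix}
Suppose $m\ge(D/\epsilon)^c\log(e/\beta)$ in Problem~\ref{prob:mix}. Algorithm~\ref{alg:mix} runs in time $\mathrm{poly}(m)$, and with probability at least $1-\beta$,
\[
\norm{\hat M_1-M_1}\le K\epsilon\sqrt J,\qquad K=2\cdot10^5 .
\]
\end{theorem}

\subsection{Extension to High-Dimensional Corrupted Supervision}
Problem~\ref{prob:grad} differs from Problem~\ref{prob:mix} in three ways. First, $d$ may be far larger than $m$. However, the mean gradient lies close to a subspace of dimension at most $q/\epsilon^2$ that can be computed from the Jacobians. Second, the noise $W_i^\top\xi_i$ has a different covariance for each example. These covariances are known, because the Jacobians are clean, so we can equalize them by adding noise. Third, $b$ is unknown. We try decreasing guesses, as in Lepski's method, and limit how far each guess can move the estimate. Algorithm~\ref{alg:grad} combines these steps.

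\begin{algorithm}[ht]
\small
\textbf{input:} $W_i,\delta_i,\Sigma_i$ for $i\le m$, and $\epsilon,C,\sigma,\beta$\;
Compute the clipped mean $\hat\mu_0$. If $\sigma=0$, return it\;
Let the rows of $P\in\R^{D\times d}$ be orthonormal eigenvectors of $\frac1m\sum_iW_i^\top W_i$ for all eigenvalues above $\epsilon^2C^2$\;
Set $\Lambda=\sqrt q+\sqrt{2\log(3m/\beta)}$, $B_t=2^{1-t}\sigma\Lambda$, $n=\max\{t:B_t\ge\sigma\sqrt J\}$ and $\nu_0=P\hat\mu_0$\;
\For{$t=1$ to $n$}{
 Set $\kappa=CB_t/\sqrt J$, and draw independent $\xi_i'\sim\cN(0,\kappa^2I-PW_i^\top\Sigma_iW_iP^\top)$\;
 Run Algorithm~\ref{alg:mix} on $\tilde z_i=(PW_i^\top\delta_i+\xi_i')/\kappa$ with failure probability $\beta/(3n)$, and let $\tilde\nu_t$ be $\kappa$ times its output\;
 Let $\nu_t$ be the projection of $\tilde\nu_t$ onto the ball of radius $3K\epsilon CB_t$ about $\nu_{t-1}$\;
}
\Return{$\hat\mu=P^\top\nu_n$}
\caption{Dimension-Free Gradient Estimation for Corrupted Supervision}
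\label{alg:grad}
\end{algorithm}

We can now state the main result.

\begin{theorem}[Dimension-Free Gradient Estimation for Corrupted Supervision]\label{thm:main}
Suppose Assumption~\ref{asm} holds and $m\ge(q/\epsilon)^c\log(e/\beta)$. Algorithm~\ref{alg:grad} runs in time $d\cdot\mathrm{poly}(m)$. Against every adversary, with probability at least $1-\beta$,
\[
\norm{\hat\mu-\mu}=\cO\Big(\epsilon C\big(b+\sigma\sqrt{\log(1/\epsilon)}\big)\Big),
\]
and the same bound holds for $\norm{\hat\mu-\E\mu}$. The implied constant is absolute. If $\sigma=0$, then $\norm{\hat\mu-\mu}\le2\epsilon Cb$ always, for every $m$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:lower}, the bound is optimal up to a constant when $b\ge\sigma\sqrt{\log(1/\epsilon)}$, even among inefficient estimators. When $W_i=I$ and all $r_i$ are equal, the problem is robust estimation of a Gaussian mean. The factor $\sqrt{\log(1/\epsilon)}$ is the one that appears in the statistical query lower bound of \citet{dks} for that problem.
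\end{remark}

For isotropic noise, an upper bound on the variance is enough.

\begin{corollary}[Unknown Noise Level]\label{cor:var}
Suppose $\Sigma_i=vI$ for all $i$, where $v\le\sigma^2$ is not given to the learner. Then Theorem~\ref{thm:main} holds for a modification of Algorithm~\ref{alg:grad}.
\end{corollary}

We turn to training. Fix inputs $x_1,\dots,x_m$, and let $y_i=f^*(x_i)-\xi_i$ with noise as in Assumption~\ref{asm} and $\sigma>0$. The clean loss is $\phi(\theta)=\frac1{2m}\sum_i\norm{f(x_i,\theta)-y_i}^2$. The adversary corrupts the targets once, before training, so the iterates depend on the noise. We control this dependence by rounding each step, following the description-length argument of \citet{dwork}.

Fix $\theta_0$ and positive numbers $L,C,b$ in advance. At $\theta_t$, run Algorithm~\ref{alg:grad} on the whole dataset. Round $\nu_n$ to the nearest point $\bar\nu$ of a fixed $\epsilon Cb$-net of the ball of radius $Cb$ in $\R^D$, chosen to have at most $(3/\epsilon)^D$ points. Then set $\theta_{t+1}=\theta_t-P^\top\bar\nu/L$.

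\begin{corollary}[Dimension-Free Optimization for Corrupted Supervision]\label{cor:opt}
Let $m\ge(q/\epsilon)^c(T+\log(1/\beta))$, and run each step with failure probability $\beta(3/\epsilon)^{-Tq/\epsilon^2}$. With probability at least $1-\beta$ the following holds. If $\phi$ is $L$-smooth, and $\norm{W_i}_{op}\le C$ and $\norm{r_i}\le b$ for all $i$ at $\theta_0,\dots,\theta_{T-1}$, then
\[
\min_{t<T}\norm{\nabla\phi(\theta_t)}\le\sqrt{\frac{2L(\phi(\theta_0)-\inf\phi)}{T}}+\cO\Big(\epsilon C\big(b+\sigma\sqrt{\log(1/\epsilon)}\big)\Big).
\]
\end{corollary}

Corollary 2 of \citet{liu2021} has $\cO(\epsilon\sqrt q)$ in place of the last term. Neither our error nor our sample size depends on the number of parameters.

\subsection{Comparison against Earlier Robust Estimators}
Table~\ref{tab} lists the guarantees for Problem~\ref{prob:grad} when $C=b=\sigma=1$. A spectral filter can be given the covariance of the noise. The covariance of the vectors $W_i^\top r_i$ remains unknown and can have norm of order one, so the guarantee stays at $\sqrt\epsilon$. Sum-of-squares methods reach our error at $t\approx\log(1/\epsilon)$. Their cost is then quasi-polynomial, even if our projection $P$ is first used to replace $d$ by $q/\epsilon^2$.

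\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Error & Time\\
\midrule
Loss-layer trimming \citep{liu2021} & $\epsilon\sqrt q$ & polynomial\\
Spectral filtering \citep{ort} & $\sqrt\epsilon$ & polynomial\\
Bounded moments \citep{ht} & $d^{1/4-1/(2t)}\epsilon^{1-1/t}$ & exponent grows with $t$\\
Certified moments \citep{kss} & $\sqrt t\,\epsilon^{1-1/t}$ & exponent grows with $t$\\
Theorem~\ref{thm:main} & $\epsilon\sqrt{\log(1/\epsilon)}$ & polynomial\\
\bottomrule
\end{tabular}
\caption{Orders of the error guarantees under Assumption~\ref{asm} with $C=b=\sigma=1$. The third row omits a factor depending on $t$.}
\label{tab}
\end{table}

The earlier methods do not need Gaussian noise, and all but the first also tolerate corrupted inputs. Loss-layer trimming is far cheaper than Algorithm~\ref{alg:grad} and works with any batch size. The clipped mean of Lemma~\ref{lem:clip} keeps these two advantages.

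\subsection{Relationship to Implicit Moment Methods}\label{sec:implicit}
The chain $V_l\subseteq V_{l-1}\otimes\R^D$ and the use of random rank-one tensors as unbiased moment estimates come from \citet{liuli} and \citet{dk}. The recursion $\rho\mapsto\sqrt{\epsilon\rho}$ is familiar from robust covariance estimation \citep{cdgw}. The convex program inside \Query{} is a form of the reweighting of \citet{dkklms}.

These ideas do not combine directly. If $M_{2l}$ is measured with error $\gamma$, the natural bound on the part of $M_j$ lost at level $l$ is of order $\sqrt\gamma$. With clean data, more samples make $\gamma$ as small as needed. With corrupted data, $\gamma$ cannot go below order $\epsilon$, and the square root would spoil the recursion. The new step is the restart in $U_j$, which resembles the tangent space of a tensor train. A component outside $U_j$ has been discarded twice, on disjoint sets of factors, and this brings the loss down to order $\gamma$. The weights $j\omega_j$ are chosen so that a whole round loses only a constant factor, uniformly in $j$.

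\section{Conclusion}
For regression with Gaussian label noise, the factor $\sqrt q$ in the cost of corrupted supervision can be replaced by $\sqrt{\log(1/\epsilon)}$ in polynomial time. The remaining term, proportional to the misfit, is unavoidable. We leave two questions open. The first is whether the same guarantee holds for other noise laws, such as independent binary labels. The second is whether it can be reached with a batch size and running time suited to practical training.

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2022)]{adks} P.~Awasthi, A.~Das, W.~Kong and R.~Sen. Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777, 2022.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cheng et~al.(2019)]{cdgw} Y.~Cheng, I.~Diakonikolas, R.~Ge and D.~Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT, 2019.
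\bibitem[Diakonikolas et~al.(2016)]{dkklms} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem[Diakonikolas et~al.(2019)]{sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt and A.~Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.
\bibitem[Diakonikolas et~al.(2025)]{dhpt} I.~Diakonikolas, S.~Hopkins, A.~Pensia and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.
\bibitem[Diakonikolas et~al.(2026)]{dgkpx} I.~Diakonikolas, C.~Gao, D.~Kane, A.~Pensia and D.~Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
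\bibitem[Diakonikolas and Kane(2025)]{dk} I.~Diakonikolas and D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS, 2025.
\bibitem[Dwork et~al.(2015)]{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\bibitem[Goldberg and Jerrum(1995)]{gj} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Hopkins and Li(2018)]{hl} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
\bibitem[Hopkins and Tiegel(2026)]{ht} S.~Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
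\bibitem[Kothari et~al.(2018)]{kss} P.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
\bibitem[Lai et~al.(2016)]{lrv} K.~Lai, A.~Rao and S.~Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.
\bibitem[Liu and Li(2022)]{liuli} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
\bibitem[Liu et~al.(2021)]{liu2021} B.~Liu, M.~Sun, D.~Wang, P.-N.~Tan and J.~Zhou. Learning deep neural networks under agnostic corrupted supervision. arXiv:2102.06735, 2021.
\bibitem[Oliveira et~al.(2026)]{ort} R.~Oliveira, Z.~Rico and P.~Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
\bibitem[Oseledets(2011)]{oseledets} I.~Oseledets. Tensor-train decomposition. \emph{SIAM Journal on Scientific Computing}, 33, 2011.
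\bibitem[Pittas and Pensia(2025)]{pp} T.~Pittas and A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. COLT, 2025.
\bibitem[Prasad et~al.(2020)]{prasad2020} A.~Prasad, A.~Suggala, S.~Balakrishnan and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{Journal of the Royal Statistical Society B}, 82, 2020.
\end{thebibliography}

\section{Appendix}
\subsection{Preliminary Facts}
We use the following standard results.
\begin{itemize}
\item[(F1)] A real polynomial $F$ of degree at most $t$ in Gaussian variables satisfies $\norm{F}_{L^p}\le(p-1)^{t/2}\norm{F}_{L^2}$ for $p\ge2$ \citep{janson}.
\item[(F2)] A family of sets defined by one polynomial inequality of degree $t$, with $s$ real parameters, has VC dimension at most $2s\log_2(8et)$ \citep{gj}.
\item[(F3)] Take $m$ independent points and a family of VC dimension $V$. With probability $1-\beta$, the empirical frequency of every set in the family is within $\cO(\sqrt{(V+\log(1/\beta))/m})$ of its expectation. This follows from symmetrization, chaining and bounded differences \citep{blm}, none of which needs identical distributions.
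\item[(F4)] If $\xi\sim\cN(0,\Sigma)$, then $\norm\xi\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\norm\Sigma_{op}\log(1/\beta)}$ with probability at least $1-\beta$ \citep{blm}.
\end{itemize}

The weights $\omega_j$ have three properties:
\begin{align}
\omega_{j+1}&\ge8\sqrt J\,\omega_j &&(0\le j<4J),\label{w1}\\
\omega_{2l}\,\omega_{2l'}&\le\omega_{l+l'}^2 &&(l,l'\ge0),\label{w2}\\
\sum_{t=0}^j\frac{(2j^2)^t}{t!}\,\omega_{2j-2t}&\le\omega_j^2&&(1\le j\le2J).\label{w3}
\end{align}
For \eqref{w1}, the ratio is $10\sqrt J\,e^{-(2j+1)/(50J)}\ge10e^{-0.16}\sqrt J$. Inequality \eqref{w2} holds because $\log\omega_j$ is concave in $j$. For \eqref{w3}, we have $e^{8j/(50J)}\le2$, so
\[
\frac{\omega_{2j-2t}}{\omega_j^2}=(100J)^{-t}\exp\Big(\frac{-2j^2+8jt-4t^2}{50J}\Big)\le(50J)^{-t}e^{-j^2/(25J)} .
\]
Multiplying by $(2j^2)^t/t!$ and summing gives at most $1$.

\subsection{Proof of Lemmas \ref{lem:clip} and \ref{lem:lower}}
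Let $s=\epsilon m$. One of the $s+1$ largest $\delta_i$ is uncorrupted, so $\tau\le k$. At most $s$ uncorrupted vectors are changed by clipping, each by at most $k-\tau$. Each of the at most $s$ corrupted indices has $\norm{\hat\alpha_i-\alpha_i}\le k+\tau$. Hence $\sum_i\norm{\hat\alpha_i-\alpha_i}\le2sk$, which proves Lemma~\ref{lem:clip}.

For Lemma~\ref{lem:lower}, take $W_i=Ce_1e_1^\top$. Let $\delta_i=be_1+\xi_i$ on half of the indices and $\delta_i=-be_1+\xi_i$ on the others. In the first instance, the $r_i$ are obtained from these vectors $\pm be_1$ by making $s$ negative signs positive. In the second, $s$ positive signs are made negative. For each value of the noise, the two instances give the same observations, and their values of $\mu$ are $4\epsilon Cb$ apart. Any output is at distance at least $2\epsilon Cb$ from one of the two values. So the two failure probabilities sum to at least $1$.

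\subsection{Proof of Lemma \ref{lem:query}}
Let $\xi,\zeta,\zeta'\sim\cN(0,I_D)$, and let $a$ be uniform on the list $a_1,\dots,a_m$, all independent. Put $g=\xi+\ii\zeta$ and $u=a+g$. Also put $u_i=z_i+\ii\zeta_i$ and $\tilde u_i=\tilde z_i+\ii\zeta_i$. The $u_i$ are independent, and the average of their laws is the law of $u$. We extend $\ip\cdot\cdot$ to complex tensors bilinearly.

Let $(A^{(l)})$ be the given basis of $U$, and define
\[
\Phi(u)=\omega_j^{-1}\big(\re\ip{A^{(l)}}{u^{\otimes j}}\big)_l,\qquad S=\E\,\Phi(u)\Phi(u)^\top .
\]
Each coordinate of $\Phi$ is computed by multiplying $j$ matrices of size $R$. For a unit vector $v$, we have $\ip v{\Phi(u)}=\omega_j^{-1}\re\ip A{u^{\otimes j}}$ for a unit tensor $A\in U$. Call this random variable $Y$.

\paragraph{Step 1: moments of the features.}
In this step we may replace $A$ by its symmetrization, which leaves $Y$ unchanged and has norm at most $1$. Let $A_t$ be its $D^t\times D^{j-t}$ unfolding. For fixed $a$,
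\begin{equation}\label{expand}
H:=\ip A{(a+g)^{\otimes j}}=\sum_{t=0}^j\binom jt\ip{A_ta^{\otimes(j-t)}}{g^{\otimes t}} .
\end{equation}
Distinct monomials in $g$ are orthogonal, and $\E|g_1|^{2t}=2^tt!$. So the terms of \eqref{expand} are orthogonal, and $\E|\ip B{g^{\otimes t}}|^2=2^tt!\norm B^2$ for every real symmetric tensor $B$. Also, the mean of any polynomial in $g$ is its constant term. In particular $\E H=\ip A{a^{\otimes j}}$, so $\omega_j\E\Phi(u)$ is the coordinate vector of $\Pi_UM_j$.

Take $p=4J/j\ge2$ and $\norm a\le\sqrt J$. Applying (F1) to each term of \eqref{expand}, with $t!\le j^t$, gives
\[
\norm{\re H}_{L^p}\le\sum_t\binom jtJ^{(j-t)/2}(2pj)^{t/2}=\big((1+\sqrt8)\sqrt J\big)^j\le2^{-j}\omega_j ,
\]
where the last step uses \eqref{w1}. Therefore
\begin{equation}\label{tail}
\E Y^2\le\tfrac14,\qquad\E\big[Y^2\mathbf 1\{|Y|>1\}\big]\le\E|Y|^p\le2^{-4J}\le\epsilon .
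\end{equation}
The same bounds hold with $g$ in place of $u$, by taking $a=0$.

Since $(\re H)^2=\frac12\re H^2+\frac12|H|^2$, for every $a\in\R^D$ we have
\[
F(a):=\E_g(\re H)^2=\frac12\ip A{a^{\otimes j}}^2+\frac12\sum_{t=0}^j\binom jt^22^tt!\,\ip{A_t^\top A_t}{a^{\otimes(2j-2t)}} .
\]
Write $F(a)=\sum_s\ip{F_s}{a^{\otimes s}}$ with symmetric tensors $F_s$. As $\norm{A_t^\top A_t}\le1$, we get
\begin{equation}\label{coef}
\norm{F_{2j-2t}}\le(2j^2)^t/t!\qquad(0\le t\le j),
\end{equation}
and all other $F_s$ vanish.

\paragraph{Step 2: estimating $S$ from the list.}
Set $\hat M_0=M_0=1$, and $\hat M_s=0$ for $s>J$. For $J<s\le4J$, inequality \eqref{w1} gives $\norm{M_s}\le J^{s/2}\le8^{-s}\omega_s\le\epsilon\omega_s$. Thus $\norm{\hat M_s-M_s}\le\rho s\omega_s$ for all $0\le s\le4J$. Define
\[
h=\sum_{s=0}^J\frac1{s!}\re\ip{\hat M_s}{(\xi+\ii\zeta')^{\otimes s}},\qquad\bar S=\E\big[h\,\Phi(g)\Phi(g)^\top\big].
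\]
Let $Q(\xi)=\E_\zeta(\re\ip A{(\xi+\ii\zeta)^{\otimes j}})^2$. A change of Gaussian measure gives
\[
F(a)=\E Q(a+\xi)=\E\big[Q(\xi)e^{\ip a\xi-\norm a^2/2}\big]=\E\big[Q(\xi)e^{\ip a{\xi+\ii\zeta'}}\big].
\]
Comparing Taylor coefficients in $a$ shows that $F_s=\E[Q(\xi)(\xi+\ii\zeta')^{\otimes s}]/s!$. It follows that $v^\top\bar Sv=\omega_j^{-2}\sum_s\ip{F_s}{\hat M_s}$, whereas $v^\top Sv=\omega_j^{-2}\sum_s\ip{F_s}{M_s}$. By \eqref{coef} and \eqref{w3}, $\norm{\bar S-S}_{op}\le2j\rho$.

The procedure approximates $\bar S$ by simulation. Since $\norm{\hat M_s}\le J^{s/2}$,
\[
\norm h_{L^2}\le\sum_{s=0}^J\sqrt{(2J)^s/s!}\le(J+1)e^J .
\]
By H\"older's inequality, (F1) with $p=6$, and \eqref{tail}, each entry of $h\Phi(g)\Phi(g)^\top$ has $L^2$ norm at most $5^{5J/2}(J+1)e^J=\epsilon^{-\cO(1)}$. Take an entrywise median of means over $\mathrm{poly}(N/\epsilon)\log(e/\beta)$ fresh draws of $(\xi,\zeta,\zeta')$. Except with probability $\beta/(4J^2)$, this gives a symmetric matrix $\hat S$ with $\norm{\hat S-\bar S}\le\epsilon$. Then
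\begin{equation}\label{eta}
\norm{\hat S-S}_{op}\le\eta:=3j\rho .
\end{equation}

\paragraph{Step 3: the good event.}
Consider all sets $\{u\in\mathbb C^D:\re\ip A{u^{\otimes j}}>t\}$, where $t\in\R$ and $A$ is a sum of $N$ trains. They are defined by one polynomial of degree at most $2j$ with $NjR^2D+1$ parameters. By (F2), their VC dimension is $\mathrm{poly}(D/\epsilon)$. Put $\epsilon'=\epsilon^2/(4N^2)$. By (F3), with probability at least $1-\beta/2$, for all $j\le2J$ and all these sets, the fraction of the $u_i$ in the set is within $\epsilon'$ of the probability that $u$ is in it.

This is the event in the lemma. It covers all explicit subspaces at once, so $U$ may depend on the data and on the corruption. On this event, the corresponding fractions of the $\tilde u_i$ are accurate to within $2\epsilon$.

\paragraph{Step 4: reweighting.}
The procedure minimizes
\[
\lambda_{\max}\Big(\frac1m\sum_iw_i\Phi(\tilde u_i)\Phi(\tilde u_i)^\top-\hat S\Big)
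\]
to additive accuracy $\epsilon$. The constraints are $w\in[0,1]^m$, $\sum_iw_i\ge(1-2\epsilon)m$, and $w_i=0$ whenever $\norm{\Phi(\tilde u_i)}^2>N^2/\epsilon$. The objective is convex with a polynomially bounded Lipschitz constant on this set, so the projected subgradient method takes polynomial time. The output is the tensor in $U$ with coordinates $\frac{\omega_j}m\sum_iw_i\Phi(\tilde u_i)$, or zero if the program is infeasible.

We first exhibit a good feasible point. By \eqref{tail} and Step 3, the fraction of indices for which some coordinate of $\Phi(u_i)$ has square above $N/\epsilon$ is at most $N(\epsilon/(4N)+2\epsilon')\le\epsilon$. Let $w^*$ be $0$ on these indices and on the corrupted ones, and $1$ elsewhere. It is feasible. Integrating the tail frequencies from Step 3 gives, for every unit $v$,
\[
\frac1m\sum_iw_i^*\ip v{\Phi(\tilde u_i)}^2\le\frac1m\sum_i\min\Big\{\ip v{\Phi(u_i)}^2,\frac{N^2}\epsilon\Big\}\le\E Y^2+\frac{2\epsilon'N^2}\epsilon\le\E Y^2+\epsilon .
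\]
By \eqref{eta}, the optimum is at most $\eta+\epsilon$.

Now fix a unit $v$ and write $Y_i=\ip v{\Phi(\tilde u_i)}$. Using \eqref{eta} again, the computed weights satisfy
\begin{equation}\label{upper}
\frac1m\sum_iw_iY_i^2\le\E Y^2+2\eta+2\epsilon .
\end{equation}
Let $\psi(y)=\max\{-1,\min\{1,y\}\}$. By Step 3, the averages of $\psi(Y_i)$ and $\psi(Y_i)^2$ are within $4\epsilon$ of $\E\psi(Y)$ and $\E\psi(Y)^2$. Inserting the weights changes each average by at most $2\epsilon$. By \eqref{tail}, removing $\psi$ changes each expectation by at most $\epsilon$. Hence
\begin{equation}\label{lower}
\Big|\frac1m\sum_iw_i\psi(Y_i)-\E Y\Big|\le7\epsilon,\qquad\frac1m\sum_iw_i\psi(Y_i)^2\ge\E Y^2-7\epsilon .
\end{equation}
Also by Step 3 and \eqref{tail}, at most $5\epsilon m$ indices have $|Y_i|>1$. We have $(y-\psi(y))^2\le y^2-\psi(y)^2$ for all $y$. So Cauchy--Schwarz, \eqref{upper} and \eqref{lower} give
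\[
\frac1m\sum_iw_i|Y_i-\psi(Y_i)|\le\sqrt{5\epsilon(2\eta+9\epsilon)} .
\]
Together with \eqref{lower} and $\rho\ge\epsilon$, this yields
\[
\Big|\frac1m\sum_iw_iY_i-\E Y\Big|\le\sqrt{10\epsilon\eta}+14\epsilon\le20\sqrt{j\epsilon\rho} .
\]
Taking the supremum over $v$ and multiplying by $\omega_j$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:recover}}
\paragraph{The subspaces are explicit.}
Let $\pi_l$ be the coordinate vector of the projection of $u_1\otimes\dots\otimes u_l$ onto $V_l$, with $\pi_0=1$. The projection onto $E_l$ has coordinates $\pi_{l-1}\otimes u_l$. Thus $\pi_l=T_l(u_l)\pi_{l-1}$, where $T_l$ is linear, is read off from the chosen eigenvectors, and has at most $R$ rows and columns. The pairing of an element of $E_l$ with $u_1\otimes\dots\otimes u_l$ is bilinear in $\pi_{l-1}$ and $u_l$. So every element of $E_l$ is a train. A tensor product of two trains is a train, as one sees by absorbing $e_1e_1^\top$ into a factor. The product bases of $E_l\otimes E_l$ and $U_j$ therefore consist of trains. Their sizes are at most $(RD)^2\le N$ and $R+jR^2D\le N$. The summands of $U_j$ are orthogonal by \eqref{split} below.

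\paragraph{The discarded spaces.}
Let $G_l=\frac1m\sum_i(\Pi_{E_l}a_i^{\otimes l})(\Pi_{E_l}a_i^{\otimes l})^\top$. This is $\Pi_{E_l\otimes E_l}M_{2l}$ viewed as a matrix, so $\norm{\hat G_l-G_l}\le\Delta_l:=\gamma\sqrt{2l}\,\omega_{2l}$. The matrix $G_l$ is positive semidefinite with trace at most $J^l$. Its eigenvalues after the first $R$ are at most $J^l/R$, so it is within $J^l/\sqrt R\le\Delta_l$ of a matrix of rank at most $R$.

Write $\Pi_l$ for the projection onto $V_l^\perp$. The error of the best rank-$R$ approximation to $\hat G_l$ is $\norm{\Pi_l\hat G_l\Pi_l}$, which is therefore at most $2\Delta_l$. Hence $\norm{\Pi_lG_l\Pi_l}\le3\Delta_l$. In terms of $\Gamma_l(i,i')=\ip{\Pi_la_i^{\otimes l}}{\Pi_la_{i'}^{\otimes l}}$, this says
\begin{equation}\label{kernel}
\Big(\frac1{m^2}\sum_{i,i'}\Gamma_l(i,i')^2\Big)^{1/2}\le3\gamma\sqrt{2l}\,\omega_{2l} .
\end{equation}

\paragraph{The part of $M_j$ outside $U_j$.}
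Repeated use of $V_{l-1}\otimes\R^D=V_l\oplus V_l^\perp$ gives the orthogonal decomposition
\begin{equation}\label{split}
(\R^D)^{\otimes j}=V_j\oplus\bigoplus_{l=1}^jV_l^\perp\otimes(\R^D)^{\otimes(j-l)} .
\end{equation}
Apply it again to each factor $(\R^D)^{\otimes(j-l)}$. This shows that the complement of $U_j$ is the orthogonal sum of the spaces $V_l^\perp\otimes V_{l'}^\perp\otimes(\R^D)^{\otimes(j-s)}$, over $l,l'\ge1$ with $s=l+l'\le j$. The projection of $M_j$ onto one of them has squared norm
\begin{align*}
\frac1{m^2}\sum_{i,i'}\Gamma_l(i,i')\Gamma_{l'}(i,i')\ip{a_i}{a_{i'}}^{j-s}
&\le18\gamma^2\sqrt{ll'}\,\omega_{2l}\omega_{2l'}J^{j-s}\\
&\le9\gamma^2s\,\omega_s^2J^{j-s}\le9\gamma^2j\,64^{-(j-s)}\omega_j^2 .
\end{align*}
The three inequalities use Cauchy--Schwarz with \eqref{kernel}, then \eqref{w2}, then \eqref{w1}. Each $s$ arises from fewer than $j$ pairs, so $\norm{M_j-\Pi_{U_j}M_j}^2\le10\gamma^2j^2\omega_j^2$.

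The error of $\Query(U_j)$ lies in $U_j$ and has squared norm at most $\gamma^2j\omega_j^2$. Thus $\norm{\Query(U_j)-M_j}\le4\gamma j\omega_j$. The ball of radius $J^{j/2}$ contains $M_j$, so projecting onto it does not increase this distance. The result lies in $U_j$ and is a sum of at most $N$ trains.

\subsection{Proof of Theorem \ref{thm:mix}}
There are at most $2J^2$ queries, each with fresh coins. With probability at least $1-\beta$, the event of Lemma~\ref{lem:query} holds and no query fails. By \eqref{w1}, the zero list is $\rho_0$-accurate with $\rho_0=1$. If the list is $\rho_t$-accurate with $\rho_t\ge\epsilon$, then Lemma~\ref{lem:recover} applies with $\gamma=20\sqrt{\epsilon\rho_t}$. The next list is then $\rho_{t+1}$-accurate, where $\rho_{t+1}=80\sqrt{\epsilon\rho_t}\ge\epsilon$. Solving the recursion gives
\[
\rho_t=(6400\epsilon)^{1-2^{-t}}\le6400\epsilon\cdot\epsilon^{-2^{-t}} .
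\]
For $2^t\ge J$ this is at most $6400e\epsilon$. Since $\omega_1\le10\sqrt J$, the final error is at most $64000e\,\epsilon\sqrt J\le K\epsilon\sqrt J$. Apart from the queries, the algorithm only diagonalizes matrices of size at most $RD$ and stores polynomially many trains.

\subsection{Proof of Theorem \ref{thm:main}}
The case $\sigma=0$ is Lemma~\ref{lem:clip}, so let $\sigma>0$. Put $\bar\mu=\E\mu=\frac1m\sum_iW_i^\top r_i$ and $\nu^*=P\bar\mu$.

\paragraph{Projection.}
The matrix $\frac1m\sum_iW_i^\top W_i$ has trace at most $qC^2$, so $D\le q/\epsilon^2$. For a unit vector $v$ with $Pv=0$,
\[
|\ip{\bar\mu}v|\le b\Big(\frac1m\sum_i\norm{W_iv}^2\Big)^{1/2}\le\epsilon Cb .
\]
Hence $\norm{\bar\mu-P^\top\nu^*}\le\epsilon Cb$. The matrix $P$ does not depend on the targets. It is computed in time $d\cdot\mathrm{poly}(m)$ from the Gram matrix of the $mq$ rows of the Jacobians.

\paragraph{Three events.}
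We have $m\ge1/\epsilon$, so $\Lambda\ge\sqrt J$ and $1\le n\le1+\log_2\Lambda$. Since $\Lambda^2$ grows only logarithmically in $m$, a large enough $c$ gives $m\ge\Lambda^2/\epsilon^2$. It also gives the sample size that Theorem~\ref{thm:mix} needs for failure probability $\beta/(3n)$. By (F4), each of the events
\[
\max_i\norm{\alpha_i}\le b+\sigma\Lambda,\qquad\norm{\mu-\bar\mu}\le C\sigma\Lambda/\sqrt m\le\epsilon C\sigma
\]
fails with probability at most $\beta/3$.

For every $t\le n$ we have $\kappa\ge C\sigma$, so the covariance of $\xi_i'$ is positive semidefinite. The vectors $z_i=(PW_i^\top\alpha_i+\xi'_i)/\kappa$ are independent with laws $\cN(a_i,I)$, where $a_i=PW_i^\top r_i/\kappa$. They equal $\tilde z_i$ at the uncorrupted indices. If $B_t\ge b$, then $\norm{a_i}\le\sqrt J$. So by Theorem~\ref{thm:mix}, except with probability $\beta/3$,
\begin{equation}\label{guess}
\norm{\tilde\nu_t-\nu^*}\le K\epsilon CB_t\qquad\text{for all $t\le n$ with $B_t\ge b$.}
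\end{equation}
Assume that all three events hold.

\paragraph{The unknown misfit.}
Lemma~\ref{lem:clip} gives $\norm{\nu_0-\nu^*}\le5\epsilon C\max\{b,B_1\}$. If $b>B_1$, all the steps together move the estimate by at most $6K\epsilon CB_1$, and so $\norm{\nu_n-\nu^*}\le7K\epsilon Cb$.

Otherwise, let $s$ be the last index $t\le n$ with $B_t\ge b$. Then $B_s<2\max\{b,\sigma\sqrt J\}$. Suppose that $t\le s$ and $\norm{\nu_{t-1}-\nu^*}\le2K\epsilon CB_t$, which is true for $t=1$. By \eqref{guess}, $\tilde\nu_t$ lies in the ball onto which it is projected. Thus $\nu_t=\tilde\nu_t$ and $\norm{\nu_t-\nu^*}\le K\epsilon CB_t=2K\epsilon CB_{t+1}$. By induction, $\norm{\nu_s-\nu^*}\le K\epsilon CB_s$. The later steps move the estimate by at most $3K\epsilon CB_s$ in total.

In both cases, $\norm{\nu_n-\nu^*}\le8K\epsilon C\max\{b,\sigma\sqrt J\}$. Adding $\epsilon Cb$ bounds $\norm{\hat\mu-\bar\mu}$, and adding a further $\epsilon C\sigma$ bounds $\norm{\hat\mu-\mu}$. Finally, $J\le3\log(1/\epsilon)$.

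\subsection{Proof of Corollary \ref{cor:var}}
Algorithm~\ref{alg:grad} uses the $\Sigma_i$ only to compute $\tilde\nu_t$. It is therefore enough, given $B\ge\max\{b,\sigma\sqrt J\}$, to estimate $\nu^*$ within $\cO(\epsilon CB)$; we then enlarge $K$. If $\epsilon$ exceeds a small absolute constant, the estimate $0$ suffices, because $\norm{\nu^*}\le Cb$. Assume that $\epsilon$ is below this constant. The concentration events below fail with probability $\cO(e^{-\Omega(\epsilon^2m)})$, which is negligible for our $m$. The constants $c_1,c_2,c_3$ are absolute.

\paragraph{Estimating the variance.}
Let $q\ge2$, and let $t_\pm$ be the $(\frac12\pm4\epsilon)$-quantiles of $\chi^2_{q-1}$. This law has median $\Omega(q)$, and its density is $\Omega(q^{-1/2})$ between the quartiles. Thus $t_-/t_+\ge1-\cO(\epsilon/\sqrt q)$.

Split $\xi_i$ along $r_i$ and its orthogonal complement. This writes $\norm{\alpha_i}^2$ as $v$ times a $\chi^2_{q-1}$ variable, plus a nonnegative term that exceeds $9B^2$ with probability at most $2e^{-2J}\le\epsilon$. By Hoeffding's inequality, at most $(\frac12-2\epsilon)m$ of the $\norm{\alpha_i}^2$ lie below $vt_-$, and at most that many lie above $vt_++9B^2$. So the median $Z$ of the $\norm{\delta_i}^2$ lies between these two values.

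Let $\hat v$ be the largest element of $\{0,\sigma^2/q,2\sigma^2/q,\dots,\sigma^2\}$ that is at most $\max\{Z-9B^2,0\}/t_+$. Then
\begin{equation}\label{vhat}
(1-c_1\epsilon/\sqrt q)\,v-c_1B^2/q\le\hat v\le v .
\end{equation}
For $q=1$, the choice $\hat v=0$ satisfies \eqref{vhat}.

\paragraph{Absorbing the error.}
Fix any grid value $\hat v$ that satisfies \eqref{vhat}, and put $v_1=\min\{v,\hat v/(1-c_1\epsilon/\sqrt q)\}$. Then $v-v_1\le2c_1B^2/q$. On a larger probability space, write $\xi_i=\xi_i^{(1)}+\xi_i^{(2)}$ with independent Gaussian parts of covariance $v_1I$ and $(v-v_1)I$.

The Kullback--Leibler divergence between $\cN(0,\hat vI_q)$ and $\cN(0,v_1I_q)$ is $\cO(\epsilon^2)$. By Pinsker's inequality, we can couple $\xi_i^{(1)}$ with $\xi_i^{(0)}\sim\cN(0,\hat vI)$ so that they differ with probability $\cO(\epsilon)$. We do so independently over $i$ and independently of the $\xi_i^{(2)}$. By (F4), $\norm{\xi_i^{(2)}}\le c_2B$ except with probability $\epsilon$. Put
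\[
r_i'=r_i+\xi_i^{(2)}\mathbf 1\{\norm{\xi_i^{(2)}}\le c_2B\}.
\]
Then $\norm{r_i'}\le c_3B$, where we take $c_3\ge1$. By Hoeffding's inequality, $\delta_i=r_i'+\xi_i^{(0)}$ for all but $c_3\epsilon m$ indices.

Condition on the $\xi_i^{(2)}$. Compute $\tilde\nu_t$ as in Algorithm~\ref{alg:grad}, with covariance $\hat vI$, corruption rate $c_3\epsilon$ and guess $c_3B$, keeping the same $P$. The argument for \eqref{guess} shows that the result is within $\cO(\epsilon CB)$ of $\frac1m\sum_iPW_i^\top r_i'$. The vectors $r_i'-r_i$ are independent, centered and bounded by $c_2B$. By bounded differences, that average is within $\epsilon CB$ of $\nu^*$. A union bound over the $q+1$ grid values covers the value chosen from the data.

\subsection{Proof of Corollary \ref{cor:opt}}
Choose the eigenvectors in $P$ by a deterministic rule, so that $P$ depends only on $\theta$ and the inputs. Form a tree with root $\theta_0$. If the bounds on $W_i$ and $r_i$ hold at a node $\theta$, its children are the points $\theta-P^\top\bar\nu/L$ with $\bar\nu$ in the net. Other nodes have no children. The tree does not depend on the targets, and it has at most $(3/\epsilon)^{Tq/\epsilon^2}$ nodes of depth less than $T$.

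Give each node its own coins, and apply Theorem~\ref{thm:main} at each of these nodes where the bounds hold. With probability at least $1-\beta$, its conclusion holds at all of them. Under the hypotheses of the corollary, they include $\theta_0,\dots,\theta_{T-1}$.

At such a node, $\mu=\nabla\phi(\theta)$ and $\norm{\nu^*}\le Cb$. Rounding therefore moves $\nu_n$ by at most $\norm{\nu_n-\nu^*}+\epsilon Cb$. So the direction $g_t=P^\top\bar\nu$ satisfies $\norm{g_t-\nabla\phi(\theta_t)}\le\Delta$, where $\Delta=\cO(\epsilon C(b+\sigma\sqrt{\log(1/\epsilon)}))$. By $L$-smoothness,
\[
\phi(\theta_{t+1})\le\phi(\theta_t)-\frac1L\ip{\nabla\phi(\theta_t)}{g_t}+\frac{\norm{g_t}^2}{2L}\le\phi(\theta_t)-\frac{\norm{\nabla\phi(\theta_t)}^2}{2L}+\frac{\Delta^2}{2L} .
\]
Summing over $t<T$ gives $\min_{t<T}\norm{\nabla\phi(\theta_t)}^2\le2L(\phi(\theta_0)-\inf\phi)/T+\Delta^2$. Taking square roots proves the corollary.

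\end{document}
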